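# Spectral Shrinkage Selects the Kreĭn–von Neumann Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport map between two non-degenerate Gaussian measures on a Hilbert space is a symmetric operator, in general unbounded, and it may have many non-negative self-adjoint extensions. Entropic regularization replaces it by a bounded operator. We ask which extension is recovered as $\varepsilon\downarrow0$, and show that it is always the smallest, the Kreĭn–von Neumann extension. In the reverse direction, the limit is the inverse of the largest, the Friedrichs extension. When these differ, the limiting Schrödinger potentials violate the Kantorovich constraint, and no single potential gives the large deviation rate of the couplings. The difference of the two resolvents is recovered from the covariance of the entropic coupling. Finally, we find a sharp integral test for uniqueness of the extension in terms of the covariances $A$ and $B$. In particular, $B\preceq cA(1+\log_+A^{-1})^{4}$ suffices, and the exponent $4$ cannot be increased even when $A$ is the covariance of Brownian motion. The same test gives a sharp condition for the injectivity of Bures–Wasserstein barycenters.

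## 1. Introduction

Entropic Optimal Transport (EOT) serves both to approximate optimal transport (OT) and to choose among its solutions. For Gaussian measures $\mu=N(0,A)$ and $\nu=N(0,B)$ on a separable Hilbert space $\mathcal H$, Yun [17] described the EOT coupling $\pi_\varepsilon$ as a spectral shrinkage built from properly aligned Green's operators, and identified its limit as the centroid of the optimal couplings. If $A$ and $B$ are injective, the optimal coupling is unique, and nothing appears to be left to choose.

We show that a choice remains. The OT map is a symmetric operator $T$ on the Cameron–Martin space of $\mu$. As Yun and Zemel [18] stress, symmetry is weaker than self-adjointness: when $T$ is a differential operator, a boundary condition may still be missing. The entropic maps
$$
T_\varepsilon x=\mathbb E_{\pi_\varepsilon}[Y\mid X=x],\qquad S_\varepsilon y=\mathbb E_{\pi_\varepsilon}[X\mid Y=y]
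$$
are bounded and self-adjoint, so they need no boundary condition. *Which one do they acquire in the limit?*

**Selection of a Boundary Condition.** By Kreĭn's theorem [9, 3, 1], the non-negative self-adjoint extensions of $T$ lie between a smallest one, $T_{\mathrm K}$, and a largest one, $T_{\mathrm F}$. We prove that
$$
T_\varepsilon\longrightarrow T_{\mathrm K},\qquad S_\varepsilon\longrightarrow T_{\mathrm F}^{-1}
$$
in the strong resolvent sense. The regularization that selects the centre among couplings therefore selects an extreme among extensions, and opposite extremes in the two directions. For instance, $T_\varepsilon$ can converge to the Neumann Laplacian while $S_\varepsilon$ converges to the inverse of the Dirichlet Laplacian.

The Gaussian Schrödinger potentials are known in closed form [7, 12], and Nutz and Wiesel [13] proved subsequential $L^1$ convergence to Kantorovich potentials on Polish spaces. Convergence in $L^1$ cannot decide our question, because the potentials of all these extensions agree $\mu$-almost everywhere.

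**Observable Effects of the Gap.** The difference between the two extensions is nevertheless visible in $\pi_\varepsilon$. If $V_\varepsilon$ is the covariance of $X+Y$, then
$$
\varepsilon(\varepsilon I+V_\varepsilon)^{-1}\ \downarrow\ \Delta:=(I+T_{\mathrm K})^{-1}-(I+T_{\mathrm F})^{-1}.
$$
Although $X$ and $Y$ have full support, $X+Y$ enters some ball with exponentially small probability exactly when $\Delta\ne0$.

Bernton, Ghosal and Nutz [5] identified the large deviation rate of $\pi_\varepsilon$, on the product of the projections of the optimal support, with the duality gap of a potential that is assumed unique there. We compute the rate on all of $\mathcal H\times\mathcal H$. It involves the *largest* potential in each variable, whereas the Schrödinger potentials converge to the *smallest*.

**A Sharp Threshold for Uniqueness.** The standard condition $B\preceq cA$ makes $T$ bounded. We show that the weaker condition
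$$
B\preceq cA\,\omega(\log_+A^{-1})^4,\qquad \int_0^\infty\frac{\mathrm du}{\omega(u)}=\infty,
$$
makes $T$ essentially self-adjoint, for any non-decreasing doubling function $\omega\ge1$. Whenever the integral converges, we construct a pair with $\Delta\neq0$.

This also bears on barycenters. Masarotto, Panaretos and Zemel [10] conjectured that barycenters of injective covariances are injective. Zemel [19] disproved this, and his two-point examples implicitly contain maps $T$ that are not essentially self-adjoint. Our integral test determines exactly which domination conditions of the above form restore the conjecture.

## 2. Preliminaries

### 2.1. Notations

Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space. We write $\mathcal D(\cdot)$ and $\mathcal R(\cdot)$ for domain and range, and abbreviate non-negative definite to n.n.d. A covariance is an n.n.d. trace-class operator. The conjugate and subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$. The constant $c$ may change from line to line.

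For an n.n.d. self-adjoint operator $L$, put $q_L(x)=\frac12\|L^{1/2}x\|^2$ on $\mathcal D(L^{1/2})$, and $q_L=+\infty$ elsewhere. We use three standard facts [8, 15].

* **(F1)** The map $L\mapsto q_L$ is a bijection onto the densely defined, lower semicontinuous (l.s.c.), non-negative quadratic forms. The set $\partial q_L$ is the graph of $L$. Moreover, $q_L^*(z)=\sup_{\lambda>0}\frac12\langle z,(\lambda I+L)^{-1}z\rangle$, which equals $q_{L^{-1}}(z)$ when $L$ is injective.
* **(F2)** If $q_L\le q_{L'}$, then $(I+L)^{-1}\succeq(I+L')^{-1}$. If $q_{L_n}\uparrow q_L$ pointwise, then $(\lambda I+L_n)^{-1}\to(\lambda I+L)^{-1}$ strongly for all $\lambda>0$. This is *strong resolvent convergence*.
* **(F3)** A densely defined n.n.d. symmetric operator $T$ is essentially self-adjoint if and only if $\mathcal R(\lambda I+T)$ is dense for one, and then every, $\lambda>0$.

### 2.2. Review of Gaussian OT and EOT

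Unless stated otherwise, $A$ and $B$ are **injective** covariances. Let $G=A^{1/2}$, and let $M$ be the properly aligned Green's operator of $B$ [17, 18]. It is the unique Hilbert–Schmidt operator with
$$
MM^*=B,\qquad P:=G^*M\succeq0.
$$
Then $P=(A^{1/2}BA^{1/2})^{1/2}$ is injective and trace-class. Let $(e_k)$ be an orthonormal eigenbasis of $P$, with eigenvalues $s_k>0$. For a standard normal sequence $\xi$, write $G\xi=\sum_k\xi_kGe_k$.

The optimal coupling for the quadratic cost is unique [2, Theorem 6.2.10], and it is the law $\pi_0$ of $(G\xi,M\xi)$. Its support is the closure of the graph of the **Brenier operator**
$$
T:\mathcal R(G)\to\mathcal H,\qquad T(Gh)=Mh.
$$
This operator is symmetric and n.n.d., with dense domain and dense range.

The EOT coupling $\pi_\varepsilon$ minimizes $\int\|x-y\|^2\,\mathrm d\pi+2\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$. By [17, Theorems 3.4 and 3.9], it converges to $\pi_0$ in $\mathcal W_2$ and is the law of $(G\xi,M\eta)$, where the $(\xi_k,\eta_k)$ are independent standard normal pairs with correlations
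$$
r_k=f_\varepsilon(s_k),\qquad f_\varepsilon(s)=s\,w_\varepsilon(s),\qquad w_\varepsilon(s)=\frac{2}{\sqrt{4s^2+\varepsilon^2}+\varepsilon}.
$$
We will use that $w_\varepsilon(s)\uparrow1/s$ as $\varepsilon\downarrow0$, and that
$$
1-f_\varepsilon(s)^2=\varepsilon\,w_\varepsilon(s).\tag{1}
$$

## 3. Entropic Selection of Potentials

### 3.1. Admissible Potentials

**Definition 3.1.** A **Brenier potential** is an l.s.c. convex function $\varphi:\mathcal H\to(-\infty,\infty]$ with $\varphi(0)=0$ and $\operatorname{supp}\pi_0\subset\partial\varphi$.

Since $\partial\varphi$ is closed, the inclusion amounts to $Mh\in\partial\varphi(Gh)$ for all $h$. In particular, every n.n.d. self-adjoint extension $L$ of $T$ gives a Brenier potential $q_L$. Define
$$
\begin{aligned}
\varphi_{\mathrm K}(x)&=\sup_h\Big\{\langle x,Mh\rangle-\tfrac12\langle h,Ph\rangle\Big\}=\frac12\sum_k\frac{\langle x,Me_k\rangle^2}{s_k},\\
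\psi_{\mathrm K}(y)&=\sup_h\Big\{\langle y,Gh\rangle-\tfrac12\langle h,Ph\rangle\Big\}=\frac12\sum_k\frac{\langle y,Ge_k\rangle^2}{s_k},
\end{aligned}\tag{2}
$$
and put $\varphi_{\mathrm F}=\psi_{\mathrm K}^*$.

The first line is the Ando–Nishio formula [3] for the form of the Kreĭn–von Neumann extension. The second is the conjugate of the form $\frac12\langle x,Tx\rangle$ on $\mathcal D(T)$. Thus $\varphi_{\mathrm F}$ is the l.s.c. envelope of that form, which defines the Friedrichs extension. The next statement is Kreĭn's theorem, extended to non-quadratic potentials in the manner of Rockafellar [14].

**Proposition 3.1 (Extremal Potentials).** *There are n.n.d. self-adjoint extensions $T_{\mathrm K},T_{\mathrm F}$ of $T$ with $\varphi_{\mathrm K}=q_{T_{\mathrm K}}$, $\varphi_{\mathrm F}=q_{T_{\mathrm F}}$ and $\psi_{\mathrm K}=q_{T_{\mathrm F}^{-1}}$. Every Brenier potential satisfies $\varphi_{\mathrm K}\le\varphi\le\varphi_{\mathrm F}$, and all of them agree $\mu$-almost everywhere.*

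*Proof.* By (2), $\varphi_{\mathrm K}$ is an l.s.c. quadratic form with $\varphi_{\mathrm K}(Gh)=\frac12\langle h,Ph\rangle$ and $Mh\in\partial\varphi_{\mathrm K}(Gh)$. Hence (F1) gives $T_{\mathrm K}\supset T$. In the same way, $\psi_{\mathrm K}=q_S$ for a self-adjoint $S\supset T^{-1}$. Since $S$ has dense range, it is injective, and we put $T_{\mathrm F}=S^{-1}$.

Let $\varphi$ be a Brenier potential. The convex function $t\mapsto\varphi(tGh)$ has subgradient $t\langle h,Ph\rangle$ at each $t$, so $\varphi(Gh)=\frac12\langle h,Ph\rangle$. The subgradient inequality at $Gh$ now gives $\varphi\ge\varphi_{\mathrm K}$. The definition of the conjugate gives $\varphi^*\ge\psi_{\mathrm K}$, that is, $\varphi\le\varphi_{\mathrm F}$.

Finally, lower semicontinuity along the partial sums of $G\xi$ gives $\varphi_{\mathrm F}(G\xi)\le\frac12\sum_ks_k\xi_k^2=\varphi_{\mathrm K}(G\xi)$ almost surely. ∎

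We call $\Delta=(I+T_{\mathrm K})^{-1}-(I+T_{\mathrm F})^{-1}\succeq0$ the **gap operator**. The Brenier potential is unique if and only if $\Delta=0$. Apart from the density of its range, a Brenier operator is subject to no restriction.

**Proposition 3.2 (Realization).** *Every closed, densely defined, n.n.d. symmetric operator $L$ with dense range is the closure of the Brenier operator of a pair of injective covariances.*

*Proof.* Equip $\mathcal D(L)$ with the graph norm. Let $J$ be any Hilbert–Schmidt operator from a separable Hilbert space into $\mathcal D(L)$ with dense range. As maps into $\mathcal H$, both $J$ and $LJ$ are Hilbert–Schmidt with dense range. Hence $A=JJ^*$ and $B=(LJ)(LJ)^*$ are injective covariances.

The polar decomposition gives $J=A^{1/2}U$ with $UU^*=I$. The operator $M=LJU^*=LA^{1/2}$ satisfies $MU=LJ$, so $MM^*=B$. Also $A^{1/2}M\succeq0$. Thus $T$ is the restriction of $L$ to its core $\mathcal R(J)$. ∎

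The gap also decides whether potentials are stable. Recall that $\varphi_n\to\varphi$ in the *Mosco sense* if $\liminf\varphi_n(z_n)\ge\varphi(z)$ whenever $z_n\to z$ weakly, and every $z$ admits $z_n\to z$ in norm with $\varphi_n(z_n)\to\varphi(z)$. The second part below adapts the proof of Attouch's theorem [4] to a graph that need not be maximal.

**Proposition 3.3 (Stability).**

1. *For each n.n.d. self-adjoint extension $L$ of $T$, there are injective covariances $(A_\delta,B_\delta)\to(A,B)$ in trace norm whose only Brenier potential is $q_L$.*
2. *Suppose $\Delta=0$. Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\mathcal W_2$, not necessarily Gaussian, with optimal couplings $\pi^n$. If $\varphi_n$ is proper, l.s.c. and convex with $\operatorname{supp}\pi^n\subset\partial\varphi_n$, then, up to additive constants, $\varphi_n\to\varphi_{\mathrm K}$ in the Mosco sense.*

*Proof.* 1. Choose $J$ for $L$ as in the preceding proof, and apply that proof to $J_\delta(h,k)=Gh+\delta Jk$. This gives $A_\delta=A+\delta^2JJ^*$ and $B_\delta=B+\delta^2(LJ)(LJ)^*$. Their Brenier operator has the self-adjoint closure $L$, so both extremal extensions equal $L$.

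2. The sequence $\pi^n$ is tight and its limit points are optimal, so $\pi^n\to\pi_0$ weakly. For each $h$, choose $(x_n^h,y_n^h)\in\operatorname{supp}\pi^n$ converging to $(Gh,Mh)$. Normalize $\varphi_n(x_n^0)=0$.

Sum the subgradient inequalities along the points indexed by $0,h/N,\dots,h$, once in each direction. This confines all limit points of $\varphi_n(x_n^h)$ to the interval with endpoints $\frac{N\mp1}{2N}\langle h,Ph\rangle$. Hence $\varphi_n(x_n^h)\to\frac12\langle h,Ph\rangle$.

If $z_n\to z$ weakly, the subgradient inequality at $x_n^h$ and (2) yield $\liminf\varphi_n(z_n)\ge\varphi_{\mathrm K}(z)$. The upper $\Gamma$-limit of $\varphi_n$ in the norm topology is l.s.c. and at most $\frac12\langle x,Tx\rangle$ on $\mathcal D(T)$. It is therefore at most $\varphi_{\mathrm F}=\varphi_{\mathrm K}$. ∎

### 3.2. Spectral Shrinkage of Potentials

Define
$$
T_\varepsilon=M\,w_\varepsilon(P)\,M^*,\qquad S_\varepsilon=G\,w_\varepsilon(P)\,G^*,\qquad\varphi_\varepsilon=q_{T_\varepsilon},\qquad\psi_\varepsilon=q_{S_\varepsilon}.
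$$
Since $\langle G\xi,Me_k\rangle=s_k\xi_k$, we have $T_\varepsilon X=\mathbb E[Y\mid X]$ under $\pi_\varepsilon$, and likewise $S_\varepsilon Y=\mathbb E[X\mid Y]$.

By (1), the density of $(\xi_k,\eta_k)$ relative to an independent pair is
$$
(1-r_k^2)^{-1/2}\exp\Big\{\frac{s_k}{\varepsilon}\Big(\xi_k\eta_k-\frac{r_k}2\xi_k^2-\frac{r_k}2\eta_k^2\Big)\Big\}.
$$
As $r_k\le s_k/\varepsilon$ is summable, Kakutani's theorem allows us to multiply these densities. We recover the known formula [12]
$$
p_\varepsilon(x,y):=\frac{\mathrm d\pi_\varepsilon}{\mathrm d(\mu\otimes\nu)}=d_\varepsilon^{-1/2}\exp\frac{\langle x,y\rangle-\varphi_\varepsilon(x)-\psi_\varepsilon(y)}{\varepsilon},\qquad d_\varepsilon=\prod_k(1-r_k^2).\tag{3}
$$
Since $\mu\otimes\nu$ has full support, this is the only continuous version of the density. The Schrödinger potentials $\varphi_\varepsilon$ and $\psi_\varepsilon$ are thus determined at every point.

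**Theorem 3.4 (Selection Principle).** *As $\varepsilon\downarrow0$, the following hold.*

1. *$\varphi_\varepsilon\uparrow\varphi_{\mathrm K}$ and $\psi_\varepsilon\uparrow\varphi_{\mathrm F}^*$ pointwise. Moreover, $T_\varepsilon\to T_{\mathrm K}$ and $S_\varepsilon\to T_{\mathrm F}^{-1}$ in the strong resolvent sense.*
2. *$\varepsilon\log p_\varepsilon(x,y)\to\langle x,y\rangle-\varphi_{\mathrm K}(x)-\varphi_{\mathrm F}^*(y)$ pointwise. The limit is non-positive if $\Delta=0$, and unbounded above otherwise.*
3. *The covariance $V_\varepsilon$ of $X+Y$ under $\pi_\varepsilon$ satisfies*
$$
\varepsilon(\varepsilon I+V_\varepsilon)^{-1}=(I+T_\varepsilon)^{-1}+(I+S_\varepsilon)^{-1}-I,\tag{4}
$$
*and this operator decreases strongly to $\Delta$.*

*Proof.* **Step 1: Monotone Convergence.** We have $\varphi_\varepsilon(x)=\frac12\sum_kw_\varepsilon(s_k)\langle x,Me_k\rangle^2$, which increases to $\varphi_{\mathrm K}(x)$ by (2). Similarly, $\psi_\varepsilon\uparrow\psi_{\mathrm K}=\varphi_{\mathrm F}^*$. Proposition 3.1 and (F2) give the first claim.

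**Step 2: The Normalizing Constant.** By (1),
$$
0\le-\varepsilon\log(1-r_k^2)\le\frac{\varepsilon r_k^2}{1-r_k^2}=s_kr_k\le s_k.
$$
For fixed $k$, we have $-\varepsilon\log(1-r_k^2)=-\varepsilon\log(\varepsilon w_\varepsilon(s_k))\to0$. Dominated convergence gives
$$
\varepsilon\log d_\varepsilon\to0,\tag{5}
$$
and the limit in the second claim follows from (3). This limit is non-positive everywhere exactly when $\varphi_{\mathrm K}\ge\varphi_{\mathrm F}^{**}=\varphi_{\mathrm F}$. Otherwise it is unbounded above, being homogeneous of degree two.

**Step 3: The Resolvent Identity.** Let $C_\varepsilon=Gf_\varepsilon(P)M^*$, so that $V_\varepsilon=A+B+C_\varepsilon+C_\varepsilon^*$. Proper alignment and (1) give
$$
T_\varepsilon A=C_\varepsilon^*,\qquad T_\varepsilon C_\varepsilon=Mf_\varepsilon(P)^2M^*=B-\varepsilon T_\varepsilon.
$$
These identities and their counterparts for $S_\varepsilon$ yield
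$$
(I+T_\varepsilon)(\varepsilon I+A+C_\varepsilon)=\varepsilon I+V_\varepsilon=(I+S_\varepsilon)(\varepsilon I+B+C_\varepsilon^*).
$$
Therefore
$$
\big[(I+T_\varepsilon)^{-1}+(I+S_\varepsilon)^{-1}\big](\varepsilon I+V_\varepsilon)=2\varepsilon I+V_\varepsilon,
$$
which is (4). The limit follows from Step 1, (F2), and the identity $(I+T_{\mathrm F}^{-1})^{-1}=I-(I+T_{\mathrm F})^{-1}$. ∎

**Remark 3.1 (Order of Limits).** For the perturbations in Proposition 3.3, letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ produces any prescribed extension $L$. Removing the perturbation first always produces $T_{\mathrm K}$.

### 3.3. Large Deviations of Couplings

We say that a family of laws $\rho_\varepsilon$ has **local rate** $\mathcal I$ if, for every $z$, the open balls $\mathbb B(z,r)$ satisfy
$$
\lim_{r\downarrow0}\liminf_{\varepsilon\downarrow0}\varepsilon\log\rho_\varepsilon(\mathbb B(z,r))=\lim_{r\downarrow0}\limsup_{\varepsilon\downarrow0}\varepsilon\log\rho_\varepsilon(\mathbb B(z,r))=-\mathcal I(z).
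$$
On compact spaces, the rate can be read off from the limiting potentials [13]. When $\Delta\ne0$, that rule would predict a negative rate. The correct formula exchanges the two extensions.

**Theorem 3.5 (Local Rates).**

1. *The couplings $\pi_\varepsilon$ have local rate*
$$
\mathcal I(x,y)=\varphi_{\mathrm F}(x)+\varphi_{\mathrm K}^*(y)-\langle x,y\rangle.
$$
*This equals $\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ for some Brenier potential $\varphi$ if and only if $\Delta=0$.*
2. *The laws of $X+Y$ under $\pi_\varepsilon$ have local rate*
$$
\mathcal J(z)=\frac12\sum_{n\ge1}\langle z,\Delta^nz\rangle.
$$

*Proof.* 1. By (1), $1+s_kr_k/\varepsilon=(1-r_k^2)^{-1}$ and $G(I-f_\varepsilon(P)^2)G^*=\varepsilon S_\varepsilon$. Computing in the coordinates $\xi_k$, and then in the coordinates $\eta_k$, we get
$$
e^{-\varphi_\varepsilon/\varepsilon}\mu=d_\varepsilon^{1/2}N(0,\varepsilon S_\varepsilon),\qquad e^{-\psi_\varepsilon/\varepsilon}\nu=d_\varepsilon^{1/2}N(0,\varepsilon T_\varepsilon).
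$$
Thus (3) becomes
$$
\pi_\varepsilon=d_\varepsilon^{1/2}\,e^{\langle x,y\rangle/\varepsilon}\;N(0,\varepsilon S_\varepsilon)\otimes N(0,\varepsilon T_\varepsilon).
$$
Both Gaussian factors converge to $\delta_0$, since $\operatorname{tr}(\varepsilon S_\varepsilon)=\sum_k(1-r_k^2)\|Ge_k\|^2\to0$, and similarly for $T_\varepsilon$. By Lemma A.1, Theorem 3.4 and (F1), their local rates are $\psi_{\mathrm K}^*=\varphi_{\mathrm F}$ and $\varphi_{\mathrm K}^*$. The formula for $\mathcal I$ follows from (5) and the continuity of $\langle x,y\rangle$.

If $\mathcal I$ is the duality gap of $\varphi$, then setting $y=0$ gives $\varphi=\varphi_{\mathrm F}$, and setting $x=0$ gives $\varphi=\varphi_{\mathrm K}$. The converse is immediate.

2. Let $D_\varepsilon=(I+V_\varepsilon/\varepsilon)^{-1}$. For $0<\lambda<1$, Theorem 3.4 gives the strong convergence
$$
(\lambda I+V_\varepsilon/\varepsilon)^{-1}=\sum_{n\ge1}(1-\lambda)^{n-1}D_\varepsilon^n\longrightarrow\sum_{n\ge1}(1-\lambda)^{n-1}\Delta^n.
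$$
Since $X+Y$ converges in law to $(G+M)\xi$, Lemma A.1 applies. ∎

**Example 3.1 (Neumann Forward, Dirichlet Backward).** Let $\mathcal H=L^2(0,\infty)$, and let $L=-\mathrm d^2/\mathrm dt^2$ on $\{x\in H^2:x(0)=x'(0)=0\}$. Its range is dense, because no non-zero affine function is square integrable. Proposition 3.2 gives two Gaussian measures of full support whose optimal coupling is $Y=-X''$. The paths of $X$ satisfy both the Dirichlet and the Neumann condition.

Derivatives of test functions are dense in $L^2(0,\infty)$, so (2) gives $\varphi_{\mathrm K}(x)=\frac12\int(x')^2$ with domain $H^1$. The potential $\varphi_{\mathrm F}$ is its restriction to $H^1_0$. Hence $T_\varepsilon$ converges to the Neumann Laplacian, and $S_\varepsilon$ to the inverse of the Dirichlet Laplacian.

For $x=e^{-t}$ and $y=2e^{-2t}$, the limiting potentials violate the Kantorovich constraint:
$$
\varphi_{\mathrm K}(x)+\varphi_{\mathrm F}^*(y)=\tfrac14+\tfrac18<\tfrac23=\langle x,y\rangle.
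$$
The two resolvent kernels are $\frac12(e^{-|t-t'|}\pm e^{-t-t'})$. Thus $\Delta$ has kernel $e^{-t-t'}$, and
$$
\mathcal J(z)=\Big(\int_0^\infty e^{-t}z(t)\,\mathrm dt\Big)^2.
$$

### 3.4. The Threshold for Uniqueness

Let $a_1\ge a_2\ge\cdots>0$ be the eigenvalues of $A$, and write $\log_+=\max(\log,0)$. Fix a non-decreasing function $\omega:[0,\infty)\to[1,\infty)$ with $\omega(2u)\le c\,\omega(u)$. For some $p\ge0$, it satisfies
$$
\omega(\theta u)\le c\,\theta^p\omega(u),\qquad\theta\ge1.\tag{6}
$$

**Definition 3.2.** A covariance $B$, not necessarily injective, is **$\omega$-dominated** by $A$ if $B\preceq cA\,\omega(\log_+A^{-1})^4$ for some $c>0$.

**Theorem 3.6 (Sharp Threshold).**

1. *If $\int_0^\infty\mathrm du/\omega(u)=\infty$, then for every injective $\omega$-dominated $B$, the Brenier operator is essentially self-adjoint. In particular, $\Delta=0$.*
2. *If $\int_0^\infty\mathrm du/\omega(u)<\infty$ and $\inf_ka_{k+1}/a_k>0$, then some injective $\omega$-dominated $B$ has $\Delta\ne0$.*

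The eigenvalue condition holds for Brownian motion and all its iterated integrals. Taking $\omega(u)=(1+u)^{\beta/4}$ shows that the critical power of the logarithm is $\beta=4$.

The main observation is that domination and proper alignment together force $T$ to be nearly banded across the logarithmic scales of $A$. We can then use the classical cutoff argument for semibounded operators [16]. The resulting test is analogous to the Stieltjes-vector criterion [11].

*Proof.* Steps 1 and 2 prove the first part. They use only that $M$ is Hilbert–Schmidt, that $G^*M\succeq0$, and that $MM^*$ is $\omega$-dominated.

**Step 1: Off-Diagonal Decay.** For $j\ge0$, let $\mathcal H_j$ be spanned by the eigenvectors of $A$ with $j\le\log_+(1/a_k)<j+1$. These spaces are finite-dimensional, lie in $\mathcal D(T)$, and have orthogonal sum $\mathcal H$. For $x\in\mathcal H_j$ and $y\in\mathcal H_i$,
$$
\|G^{-1}x\|\le e^{(j+1)/2}\|x\|,\qquad\|M^*y\|\le c\,e^{-i/2}\omega(i+1)^2\|y\|.
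$$
Since $\langle y,Tx\rangle=\langle M^*y,G^{-1}x\rangle$, (6) gives, for $i\ge j$,
$$
|\langle y,Tx\rangle|\le c\,\omega(j+1)^2(1+i-j)^{2p}e^{-(i-j)/2}\|x\|\|y\|.\tag{7}
$$
The symmetry of $T$ covers the case $i<j$.

**Step 2: A Slow Cutoff.** Let $v\perp\mathcal R(I+T)$, with components $v_j\in\mathcal H_j$, and put $t_{ij}=\langle v_i,Tv_j\rangle=t_{ji}$. For $\delta>0$, set
$$
\chi_j=\Big(1-\delta\sum_{m=1}^j\frac1{\omega(m)}\Big)_+.
$$
The integral diverges, so $\chi$ is finitely supported. Thus $x=\sum_j\chi_jv_j$ and $\tilde x=\sum_j\chi_j^2v_j$ belong to $\mathcal D(T)$. The series $\sum_{i,j}\chi_j^2t_{ij}$ converges absolutely by (7). Symmetrizing it gives
$$
0=\langle v,(I+T)\tilde x\rangle=\|x\|^2+\langle x,Tx\rangle+\frac12\sum_{i,j}(\chi_i-\chi_j)^2t_{ij}.
$$
For $i\ge j$, we have $|\chi_i-\chi_j|\le\delta(i-j)/\omega(j+1)$. Using $\langle x,Tx\rangle\ge0$, (7) and Young's convolution inequality, we obtain
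$$
\|x\|^2\le c\,\delta^2\sum_{i,j}(1+|i-j|)^{2p+2}e^{-|i-j|/2}\|v_i\|\|v_j\|\le c\,\delta^2\|v\|^2.
$$
As $\delta\downarrow0$, we have $x\to v$, so $v=0$. The first part follows from (F3).

**Step 3: Construction of the Counterexample.** We discretize a Laplacian on a mesh that has finite total length at one end and infinite total length at the other.

Let $\kappa=\inf_ka_{k+1}/a_k$. Pick an eigenvalue $b_0\le e^{-1}$ of $A$, and let $b_{j+1}$ be the largest eigenvalue not exceeding $b_j/e$. Then $\kappa/e\le b_{j+1}/b_j\le1/e$. Put $\alpha_n=b_{2n}$ for $n\ge0$ and $\alpha_n=b_{2|n|-1}$ for $n<0$, so that
$$
\log(1/\alpha_n)\ge|n|+1,\qquad\sup_n\alpha_{n\pm1}/\alpha_n<\infty.\tag{8}
$$
Choose one unit eigenvector for each $\alpha_n$, and identify their closed span with $\ell^2(\mathbb Z)$. On its orthogonal complement, set $M=G$.

Define the mesh by $m_n=1/\omega(n)$ for $n\ge0$ and $m_n=1$ for $n<0$. Then $\sum_{n\ge0}m_n<\infty$. Write $\hat x_n=x_n/\sqrt{m_n}$. Let $L$ be the symmetric tridiagonal matrix determined by
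$$
\langle x,Lz\rangle=\mathcal E(x,z):=\sum_n\frac{(\hat x_{n+1}-\hat x_n)(\hat z_{n+1}-\hat z_n)}{m_n}
$$
for finitely supported $z$. Since $m_n$ is non-increasing, the entries in row $n$ are bounded in absolute value by $2m_{n+1}^{-2}\le2\omega(\log(1/\alpha_n))^2$.

Define $M_{nn'}=L_{nn'}\sqrt{\alpha_{n'}}$. By (8),
$$
M=\operatorname{diag}\big(\sqrt{\alpha_n}\,\omega(\log(1/\alpha_n))^2\big)\,W
$$
on $\ell^2(\mathbb Z)$, where $W$ is tridiagonal with bounded entries. The diagonal factor is Hilbert–Schmidt by (6) and (8). Hence $B=MM^*$ is an $\omega$-dominated covariance. For finitely supported $h$ and $k$, we have $\langle k,G^*Mh\rangle=\mathcal E(Gk,Gh)$. By continuity, $G$ and $M$ are properly aligned.

To see that $B$ is injective, let $x\in\ell^2(\mathbb Z)$ satisfy $M^*x=0$. Then $\mathcal E(x,z)=0$ for all finitely supported $z$, so $(\hat x_{n+1}-\hat x_n)/m_n$ is constant. On $n<0$, the sequence $x_n$ is affine and square summable, and hence zero. The constant therefore vanishes, and $x=0$.

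**Step 4: Violation of the Constraint.** Choose $N\ge0$ with $\rho:=\sum_{n\ge N}m_n<1$. Define elements of $\ell^2(\mathbb Z)$ by
$$
x_n=\sqrt{m_n}\,\mathbf 1_{\{n\ge0\}},\qquad y_n=m_N^{-1/2}\,\mathbf 1_{\{n=N\}}.
$$
For finitely supported $z$, the Cauchy–Schwarz inequality gives
$$
\langle x,Lz\rangle=\hat z_0-\hat z_{-1}\le\mathcal E(z,z)^{1/2},\qquad\langle y,z\rangle=-\sum_{n\ge N}(\hat z_{n+1}-\hat z_n)\le\big(\rho\,\mathcal E(z,z)\big)^{1/2}.
$$
For these vectors, the suprema in (2) may be restricted to finitely supported $h\in\ell^2(\mathbb Z)$. Substituting $z=Gh$, we obtain
$$
\varphi_{\mathrm K}(x)+\psi_{\mathrm K}(y)\le\frac{1+\rho}2<1=\langle x,y\rangle.
$$
Thus $\varphi_{\mathrm K}(x)<\psi_{\mathrm K}^*(x)=\varphi_{\mathrm F}(x)$, and $\Delta\ne0$. ∎

For positive weights $\theta_i$ summing to one, a **barycenter** of $A_1,\dots,A_N$ is a covariance $\Sigma$ minimizing $F(\Sigma)=\sum_i\theta_i\mathcal W_2^2(N(0,\Sigma),N(0,A_i))$.

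**Corollary 3.7 (Injectivity of Barycenters).** *Let $A_1=A$ be injective, and let $A_2,\dots,A_N$ be $\omega$-dominated by $A$. If $\int_0^\infty\mathrm du/\omega(u)=\infty$, then every barycenter is injective. If the integral converges and $\inf_ka_{k+1}/a_k>0$, this conclusion fails for $N=2$ and some injective $\omega$-dominated $A_2$, whatever the weights.*

*Proof.* Let $\Sigma$ be a barycenter. Gluing Gaussian optimal couplings gives a jointly Gaussian vector $(Z,X_1,\dots,X_N)$, with $Z\sim N(0,\Sigma)$ and $X_i\sim N(0,A_i)$, in which each $(Z,X_i)$ is optimal. With $\bar X=\sum_i\theta_iX_i$,
$$
F(\Sigma)=\sum_i\theta_i\operatorname{tr}A_i-\mathbb E\|\bar X\|^2+\mathbb E\|Z-\bar X\|^2.
$$
For any jointly Gaussian $(X_i')$ with the same marginals, minimality gives
$$
F(\Sigma)\le F(\operatorname{Cov}\bar X')\le\sum_i\theta_i\operatorname{tr}A_i-\mathbb E\|\bar X'\|^2.
$$
Hence $Z=\bar X$, and $(X_i)$ maximizes $\mathbb E\|\bar X\|^2$.

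Write $X_1=G\xi$ and $\sum_{i\ge2}\theta_iX_i=M\xi+Y'$, with $Y'$ independent of $\xi$. Then $MM^*\preceq\sum_{i\ge2}\theta_iA_i$ is $\omega$-dominated. Replacing $X_1$ by $GU\xi$ shows that $\operatorname{tr}(U^*G^*M)\le\operatorname{tr}(G^*M)$ for every orthogonal $U$. Plane rotations then show that $G^*M$ is symmetric, and reflections show that it is n.n.d.

By Steps 1 and 2 above and (F3), the operator $\theta_1G+M$ has dense range. Therefore $\Sigma\succeq(\theta_1G+M)(\theta_1G+M)^*$ is injective.

For the converse, take $A_2=B$ from the second part of Theorem 3.6, with its aligned operator $M$. The covariance of the displacement interpolant $(\theta_1G+\theta_2M)\xi$ is a barycenter. Since $T$ is not essentially self-adjoint, (F3) shows that $\theta_1G+\theta_2M$ does not have dense range. This barycenter is therefore not injective. ∎

## 4. Discussion

In infinite dimensions, a unique optimal coupling between measures of full support can still have many Brenier potentials. For Gaussian marginals, the single operator $\Delta$ measures this ambiguity. It decides whether potentials are stable, whether the limiting Schrödinger potentials are admissible, and whether $X+Y$ avoids a ball at an exponential rate. By (4), it is symmetric in $A$ and $B$, so Theorem 3.6 may be applied in either direction. In particular, $\Delta$ vanishes when the Cameron–Martin spaces are nested, as they are for the integrated Brownian motions in [17].

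Our proof of the selection principle relies on the monotonicity of $w_\varepsilon$, which is specific to Gaussian marginals. Smallest and largest convex potentials also make sense for general measures. We do not know under which conditions the Schrödinger potentials select the smallest one in that setting.

## References

[1] Alonso, A. and Simon, B. (1980). The Birman–Kreĭn–Vishik theory of self-adjoint extensions of semibounded operators. *J. Operator Theory* **4** 251–270.

[2] Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

[3] Ando, T. and Nishio, K. (1970). Positive selfadjoint extensions of positive symmetric operators. *Tôhoku Math. J.* **22** 65–75.

[4] Attouch, H. (1984). *Variational Convergence for Functions and Operators*. Pitman.

[5] Bernton, E., Ghosal, P. and Nutz, M. (2022). Entropic optimal transport: Geometry and large deviations. *Duke Math. J.* **171** 3363–3400.

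[6] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

[7] Janati, H., Muzellec, B., Peyré, G. and Cuturi, M. (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *Adv. Neural Inf. Process. Syst.* **33** 10468–10479.

[8] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

[9] Kreĭn, M. G. (1947). The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Mat. Sbornik* **20** 431–495.

[10] Masarotto, V., Panaretos, V. M. and Zemel, Y. (2019). Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhya A* **81** 172–213.

[11] Masson, D. and McClary, W. K. (1972). Classes of $C^\infty$ vectors and essential self-adjointness. *J. Funct. Anal.* **10** 19–32.

[12] Minh, H. Q. (2023). Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. *J. Theoret. Probab.* **36** 201–296.

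[13] Nutz, M. and Wiesel, J. (2022). Entropic optimal transport: Convergence of potentials. *Probab. Theory Related Fields* **184** 401–424.

[14] Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* **17** 497–510.

[15] Simon, B. (1978). A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.* **28** 377–385.

[16] Wienholtz, E. (1958). Halbbeschränkte partielle Differentialoperatoren zweiter Ordnung vom elliptischen Typus. *Math. Ann.* **135** 50–80.

[17] Yun, H. (2025). Spectral shrinkage of Gaussian entropic optimal transport. arXiv:2512.19457.

[18] Yun, H. and Zemel, Y. (2025). Gaussian optimal transport beyond Brenier's theorem. arXiv:2512.21464.

[19] Zemel, Y. (2023). Non-injectivity of Bures–Wasserstein barycentres in infinite dimensions. arXiv:2311.09385.

## Appendix A: Lemmas

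The following is the usual Cameron–Martin argument for Gaussian large deviations [6], arranged so that the rescaled covariances need not be bounded.

**Lemma A.1.** *Let $Z_\varepsilon\sim N(0,\varepsilon Q_\varepsilon)$ converge in law to a centered, possibly degenerate, Gaussian vector. Suppose that*
$$
j_\lambda(z)=\lim_{\varepsilon\downarrow0}\tfrac12\langle z,(\lambda I+Q_\varepsilon)^{-1}z\rangle
$$
*exists for all $z\in\mathcal H$ and $\lambda\in(0,1)$. Then the laws of $Z_\varepsilon$ have local rate $\sup_\lambda j_\lambda$.*

*Proof.* Fix $z$ and $\lambda$. Put $v=(\lambda I+Q_\varepsilon)^{-1}z$ and $j=\frac12\langle z,v\rangle$. Then
$$
\|v\|\le\|z\|/\lambda,\qquad2j=\lambda\|v\|^2+\langle v,Q_\varepsilon v\rangle.
$$

**Step 1: Upper Bound.** On the event $\|Z_\varepsilon-z\|<r$, we have $\langle v,Z_\varepsilon\rangle\ge2j-r\|z\|/\lambda$. Since $\mathbb E\,e^{\langle v,Z_\varepsilon\rangle/\varepsilon}\le e^{j/\varepsilon}$, Markov's inequality gives
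$$
\varepsilon\log\mathbb P(\|Z_\varepsilon-z\|<r)\le-j+r\|z\|/\lambda.
$$
Let $\varepsilon\downarrow0$, then $r\downarrow0$, and optimize over $\lambda$.

**Step 2: Lower Bound.** We may assume that $j_*=\sup_\lambda j_\lambda(z)$ is finite. Fix $r>0$, and choose $\lambda$ with $2\lambda(j_*+1)<r^2/4$. The point $m=Q_\varepsilon v$ satisfies $\|z-m\|^2=\lambda^2\|v\|^2\le2\lambda j$, which is less than $r^2/4$ for small $\varepsilon$. The Cameron–Martin formula and the symmetry of centered balls give
$$
\mathbb P(\|Z_\varepsilon-z\|<r)\ge\mathbb P(\|Z_\varepsilon-m\|<r/2)\ge e^{-\langle v,Q_\varepsilon v\rangle/(2\varepsilon)}\,\mathbb P(\|Z_\varepsilon\|<r/2).
$$
The last probability is bounded away from zero for small $\varepsilon$, because a centered Gaussian measure charges every ball about the origin. Since $\langle v,Q_\varepsilon v\rangle\le2j$, we conclude that $\liminf_{\varepsilon\downarrow0}\varepsilon\log\mathbb P(\|Z_\varepsilon-z\|<r)\ge-j_*$. ∎
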